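# Entropy Numbers of the Link and Exact Rates of Convergence in Median Linear Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model $y=F_0(b_0\cdot x+\epsilon)$, with a median-zero error and an unknown nondecreasing link $F_0$, covers binary, ordered, censored and continuous responses. We show that two entropy numbers of the link determine how fast $b_0$ is estimated. We assume Lipschitz densities for the index and the error, bounded regressors apart from the first, and a link that increases only on a compact interval inside the support of the index. The link need not be smooth or continuous.

The least absolute deviation (LAD) estimator of $b_0$ has exact rate $(ne^{\mathcal H_2})^{-1/3}$, where $\mathcal H_2$ is the Rényi entropy of order two of $dF_0$ at resolution $n^{-1/3}$. Every exponent between $1/3$ and $4/9$ occurs. The minimax rate is $g^2$, where $ng^5N(g)\asymp1$ and $N$ is the covering number of the support of $dF_0$. One estimator attains it for all links. This rate is $n^{-1/2}$ exactly when the support has positive Lebesgue measure, and the LAD estimator never attains it.

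JEL Classification: C14, C25

Keywords: Rényi Entropy; Least Absolute Deviation Estimation; Maximum Score; Adaptive Estimation

## 1 Introduction

Many microeconometric models have the form

$$y=F_0(b_0\cdot x+\epsilon),\qquad \operatorname{median}(\epsilon|x)=0,\tag{1.1}$$

where $F_0$ is unknown and nondecreasing. This is a version of the generalized regression model of Han (1987) that allows heteroskedasticity of unknown form.

The known rates for $b_0$ are each tied to one kind of link. For binary responses, the maximum score estimator converges at rate $n^{-1/3}$ [Manski (1985), Kim and Pollard (1990)], and the optimal rate under second-order smoothness is $n^{-2/5}$ [Horowitz (1992, 1993)]. Lee (1992) treats a fixed number of ordered categories. For continuous responses, smoothing gives $n^{-1/2}$ under regularity conditions [*e.g.* Chaudhuri, Doksum and Samarov (1997), Khan (2001), Chen (2010)].

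One tuning-free estimator applies to all these cases. The conditional median of $y$ is $F_0(b_0\cdot x)$, so one can minimize absolute deviations over all monotone links and all coefficients. Tanaka (2018) bounded the entropy of this class. Assuming that the regression error has a positive density at zero, he deduced an $n^{-1/3}$ bound for the fitted function. Such a bound does not identify the rate of the coefficients. The same gap arises for least squares [Balabdaoui, Durot and Jankowski (2019), Balabdaoui and Groeneboom (2020)].

This paper determines the rate of the LAD coefficients and the best possible rate, under the conditions of Section 2. The upper and lower bounds match up to constants, uniformly over links, which may be discrete, singular or dependent on $n$. Both rates are governed by the entropy of the true link.

The LAD rate has a simple explanation. The criterion is an average, with weight $dF_0(t)$, of maximum score criteria indexed by a threshold $t$. Thresholds much farther apart than $n^{-1/3}$ carry nearly independent noise, while much closer thresholds select nearly the same cut of the sample. Averaging therefore multiplies the noise variance by the sum $Q$ of the squared increments of $F_0$ at that resolution. A coefficient error $h$ then balances a loss $n|h|^2$ against noise $\sqrt{n|h|Q}$.

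The proofs borrow three ideas. The decomposition of monotone regression into level sets is classical [Robertson, Wright and Dykstra (1988)]. The lower bound for LAD combines a perturbation argument in the spirit of Chatterjee (2019) with the mixture method of minimax testing [Ingster and Suslina (2003)]. The optimal estimator smooths and pools binary problems, following Horowitz (1992) and Chen (2010).

Section 2 sets out the model and the entropy numbers. Section 3 states and proves the two theorems, Section 4 applies them to particular responses, and Section 5 concludes.

## 2 Definitions

Let $\mathcal F$ be the class of nondecreasing functions from $\mathbb R$ to $[0,1]$. The true link belongs to the subclass $\mathcal F_0$ of distribution functions of probability measures on $[0,1]$. We write $\mu=dF_0$, denote its support by $\Sigma$, and put $t_u=\inf\{t:F_0(t)\ge u\}$ for $0<u<1$.

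**Definition 2.1** For $0<\delta\le1$, let $\mu_j=\mu[j\delta,(j+1)\delta)$ and

$$N(\delta)=|\{j:\mu_j>0\}|,\qquad Q(\delta)=\sum_j\mu_j^2 .$$

The entropy numbers of the link are the Rényi entropies $\mathcal H_0(\delta)=\log N(\delta)$ and $\mathcal H_2(\delta)=-\log Q(\delta)$. Put

$$\rho_n=\bigl(Q(n^{-1/3})/n\bigr)^{1/3},$$

and let $g_n$ be the smallest $g\in\{1,\frac12,\frac14,\dots\}$ with $ng^5N(g)\ge1$.

Up to constant factors, $N(\delta)$ is the covering or packing number of $\Sigma$ at any scale comparable to $\delta$. Also $1/Q(\delta)\le N(\delta)\le2/\delta$ and $N(\delta)\le N(\delta/2)\le2N(\delta)$. Hence

$$1\le ng_n^5N(g_n)<32,\qquad (2n)^{-1/4}\le g_n\le2n^{-1/5}.\tag{2.1}$$

Let $x=(x_1,z)\in\mathbb R^k$, with $k\ge2$ fixed, and put $\bar z=(1,z)$. Coefficients are normalized as $b=(1,\beta)$, and $w=b_0\cdot x$ is the true index.

**Definition 2.2** Given a constant $K$, the model $\mathcal P$ consists of the coefficients $|\beta_0|\le K-1$ and the laws $P$ of $(x,\epsilon)$ that satisfy the following.

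(i) $|z|\le1$, and the eigenvalues of $E\bar z\bar z'$ are at least $1/K$.

(ii) Given $z$, the pair $(w,\epsilon)$ has a density $p(w,e|z)$. On $[-1,2]\times[-1,1]$ it lies between $1/K$ and $K$ and is $K$-Lipschitz. On $[-1,2]$ the marginal density $p(w|z)$ is at most $K$ and is $K$-Lipschitz.

(iii) $P(\epsilon\le0|x)=1/2$.

The regressors $z$ may be discrete, and no smoothness in $z$ is required.

**Example 2.3** Let $\beta_0=0$, and let $x_1,\epsilon,z$ be independent, with $x_1,\epsilon$ standard normal and $z$ uniform on the unit ball. We take $K$ large enough that this example satisfies Definition 2.2 with $K/2$ in place of $K$.

**Definition 2.4** Given $n$ independent observations from (1.1), an LAD estimator $\hat\beta_n$ is the coefficient of any minimizer of $\sum_i|y_i-F(b\cdot x_i)|$ over $F\in\mathcal F$ and $|\beta|\le K$.

We use two standard inequalities. Let $\mathcal C$ be the Vapnik–Červonenkis class of intersections of at most five half-spaces in $(w,\epsilon,z)$, and let $\#A$ be the number of sample points in $A$. There is an event $G$, of probability tending to one uniformly in $P$, on which

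$$|\#A-nP(A)|\le C\sqrt{nP(A)\log n}+C\log n\qquad\text{for all }A\in\mathcal C\tag{2.2}$$

[Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For any fixed set $A_0$ and any $q<\infty$,

$$\Bigl\|\sup_{A\in\mathcal C,\,A\subset A_0}|\#A-nP(A)|\Bigr\|_q\le C_q\sqrt{1+nP(A_0)}\tag{2.3}$$

[van der Vaart and Wellner (1996), Theorem 2.14.1]. By conditioning, both also hold when the sample size is Poisson with mean $n$.

Below, $C$ and $\kappa$ denote large and small positive constants. They may depend on $K$, $k$ and the order $q$ of a moment. All bounds are uniform over $\mathcal F_0$ and $\mathcal P$, and $n$ is taken sufficiently large.

## 3 Theorems

**Theorem 3.1** For every $\eta>0$ there are $C_\eta$ and $n_\eta$, depending only on $\eta,K,k$, with the following property. For all $n\ge n_\eta$, $F_0\in\mathcal F_0$ and $(\beta_0,P)\in\mathcal P$, with probability at least $1-\eta$, every LAD estimator satisfies

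$$C_\eta^{-1}\rho_n\le|\hat\beta_n-\beta_0|\le C_\eta\,\rho_n .$$

(Proof) Write $\ell=n^{-1/3}$, $\lambda=\ell\log n$, $Q=Q(\ell)$, $\rho=\rho_n$ and $I_j=[j\ell,(j+1)\ell)$. Since $\ell/2\le Q\le1$,

$$\rho\le\ell,\qquad n\rho^2=\sqrt{nQ\rho}\ge\kappa n^{1/9}.\tag{3.1}$$

*Step 1: Reduction to scores.* Let $h=\beta-\beta_0$. For $t\in[0,1]$, let $s_i(t)=1$ if $w_i+\epsilon_i\ge t$, and $s_i(t)=-1$ otherwise. Define

$$S_t(h,c)=\sum_is_i(t)\bigl[\mathbb I\{w_i+h\cdot z_i>t+c\}-\mathbb I\{w_i>t\}\bigr],$$

$$M_t(h)=\max_{c\in\mathbb R}S_t(h,c),\qquad M(h)=\int M_t(h)\,\mu(dt).$$

We claim that the LAD errors $\hat h=\hat\beta_n-\beta_0$ are exactly the maximizers of $M$ over $|\beta_0+h|\le K$. Because $y_i\ge u$ if and only if $w_i+\epsilon_i\ge t_u$,

$$\sum_i|y_i-F(b\cdot x_i)|=\sum_iy_i-\int_0^1\sum_is_i(t_u)\,\mathbb I\{F(b\cdot x_i)\ge u\}\,du .$$

For each $u$, the indicator selects an upper set in the ordering by $b\cdot x_i$. Let $U_u$ be the largest upper set that maximizes $\sum_{i\in U}s_i(t_u)$. Each $s_i(t_u)$ is nonincreasing in $u$, so $U_u$ shrinks as $u$ grows. Hence the link with $F(b\cdot x_i)=\int_0^1\mathbb I\{i\in U_u\}du$ maximizes the integrand for almost every $u$. The claim follows because $t_u$ has law $\mu$ when $u$ is uniform.

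*Step 2: Localization.* By (iii),

$$\phi_t(w,z):=p(w|z)E[s(t)|w,z]=2\int_{t-w}^0p(w,e|z)\,de ,$$

which has the sign of $w-t$. Put $\pi_t(z)=2p(t,0|z)$. For $|w-t|\le1$, condition (ii) gives

$$|\phi_t(w,z)|\ge\frac{2|w-t|}{K},\qquad \phi_t(w,z)=\pi_t(z)(w-t)+O\bigl((w-t)^2\bigr).\tag{3.2}$$

Let $r=\min(|h|+|c|,1)$ and $\kappa_0=1/(4K^2)$. By (i) and (3.2),

$$-Cnr^2\le ES_t(h,c)=-nE\int_t^{t+c-h\cdot z}\phi_t(w,z)\,dw\le-2\kappa_0nr^2.\tag{3.3}$$

The variable $S_t(h,c)$ is a signed sum of four counts of sets in $\mathcal C$. When $r<1$, these sets lie in $\{|w-t|\le r\}$. On $G$, therefore, $S_t(h,c)\le-\kappa_0nr^2$ whenever $r\ge\lambda$, and $S_t(h,0)\ge-Cn\lambda^2$ whenever $|h|\le\lambda$. Since $M(0)\ge0$, on $G$ we have

$$|\hat h|<\lambda,\qquad\text{and}\qquad|c|\le C\lambda\ \text{ for all maximizers $c$ of }S_t(h,\cdot),\ \ t\in[0,1],\ |h|\le\lambda.\tag{3.4}$$

Thus, on $G$, the set of maximizers of $M$ coincides with a set computed from the observations with $w\in[-\frac12,\frac32]$ alone. This region has probability $\alpha\le1-1/K$. The ratio of the Binomial$(n,\alpha)$ to the Poisson$(n\alpha)$ probability of any value $j$ is

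$$\frac{P\{\mathrm{Poisson}(n(1-\alpha))=n-j\}}{P\{\mathrm{Poisson}(n)=n\}}\le C .$$

It therefore suffices to prove the theorem when the sample is a Poisson process of intensity $nP$. We assume this from now on.

*Step 3: Cube-root bounds.* Let $W_t=\sup_{h,c}\{S_t(h,c)+\kappa_0nr^2\}$, and let $\Xi_j$ be the supremum of $|S_t-ES_t|$ over $r\le2^j\ell$. By (2.3), $\|\Xi_j\|_q\le C2^{j/2}n\ell^2$. By (3.3) and the inequality $\Xi-a\le\Xi^2/a$,

$$0\le W_t\le\Xi_0+\sum_{j\ge1}\frac{\Xi_j^2}{\kappa_0n4^{j-1}\ell^2},\qquad\text{so}\qquad\|W_t\|_q\le Cn\ell^2 .$$

Since $M(\hat h)\ge0$, we have $\kappa_0n\min(|\hat h|,1)^2\le\int W_t\,d\mu$. For any fixed $H\ge1$ it follows that

$$P\{|\hat h|>H\ell\text{ for some maximizer }\hat h\}\le C/H^2.\tag{3.5}$$

From here on $|h|,|h'|\le H\ell$, and constants may also depend on $H$.

Put $v_i=w_i+h\cdot z_i-t$. Choose a maximizer $\hat c_t(h)$ of $S_t(h,\cdot)$ by a fixed measurable rule based on the pairs $(v_i,s_i(t))$. Then $\kappa_0n\min(|\hat c_t(h)|,1)^2\le W_t-S_t(h,0)$, and $\|S_t(h,0)\|_q\le Cn\ell^2$. Hence

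$$\bigl\|\min(|\hat c_t(h)|,1)\bigr\|_q\le C\ell\qquad\text{for every }q.\tag{3.6}$$

*Step 4: One score near its maximum.* Fix $t$ and $h$, and write $S=S_t(h,\cdot)$ and $\hat c=\hat c_t(h)$. The path $S$ has independent increments and jumps by $-s_i(t)$ at $v_i$. On $|v|\le\frac12$ the points $v_i$ have intensity $nf(v)$, and their signs have conditional mean $\psi(v)/f(v)$, where

$$f(v)=E\,p(t+v-h\cdot z|z)\in[2/K,K],\qquad\psi(v)=E\,\phi_t(t+v-h\cdot z,z)=O(|v|+\ell).$$

We prove three estimates.

(a) If $1\le R\le1/(4\ell)$, $|c|\le R\ell$ and $a\ge0$, then for either sign

$$P\Bigl\{\max_{0\le u\le\ell}S(c\pm u)\le S(c)+a\Bigr\}\le CR\ell(a+1).\tag{3.7}$$

Given the jump locations, the successive jumps dominate those of a simple random walk $Y$ with drift $-\theta$, where $\theta=CR\ell$. We may assume $\theta\le\frac12$. Let $T$ be the first time that $Y$ reaches $a'=\lfloor a\rfloor+1$. The hitting time theorem and the gambler's ruin formula give

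$$P\{T=j\}=\frac{a'}{j}P\{Y_j=a'\}\le Ca'j^{-3/2},\qquad P\{T=\infty\}=1-\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^{a'}\le2\theta a' .$$

So $P\{T>j\}\le Ca'((j+1)^{-1/2}+\theta)$. The number of jumps is Poisson with mean at least $\kappa n\ell=\kappa\ell^{-2}$, and (3.7) follows.

(b) If $\delta=|h-h'|\ge1/n$, then

$$X_t(h,h'):=|S_t(h,\hat c_t(h))-S_t(h',\hat c_t(h))|\quad\text{satisfies}\quad\|X_t(h,h')\|_q\le C\sqrt{n\delta}.\tag{3.8}$$

Divide the line into blocks $J$ of length $\delta$. Let $J^+$ be the closure of the union of $J$ and its two neighbors, and put

$$O_J=\sup_{c\in J}|S_t(h,c)-S_t(h',c)|+\sup_{c,c'\in J^+}|S(c)-S(c')| .$$

This variable depends only on the observations with $v_i\in J^+$. Suppose that $J$ meets $[-R\ell,R\ell]$, where $1\le R\le1/(8\ell)$. Then (2.3) and (3.2) give

$$\|O_J\|_q\le C(\sqrt{n\delta}+n\delta R\ell)\le CR\sqrt{n\delta}.$$

If $\hat c\in J$, then beyond each end of $J^+$ the path never exceeds its value at that end by more than $O_J$. The increments on the two sides are independent of each other and of $O_J$. By (3.7),

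$$E\bigl[O_J^q\,\mathbb I\{\hat c\in J\}\bigr]\le C(R\ell)^2E\bigl[O_J^q(O_J+1)^2\bigr]\le CR^{q+4}\ell^2(n\delta)^{q/2+1}.$$

There are at most $CR\ell/\delta$ such blocks, and $n\ell^3=1$. Hence

$$E\bigl[X_t(h,h')^q\,\mathbb I\{|\hat c|\le R\ell\}\bigr]\le CR^{q+5}(n\delta)^{q/2}.$$

On each dyadic shell $R\ell/2<|\hat c|\le R\ell$, apply the Cauchy–Schwarz inequality, this bound with $2q$, and (3.6) with a sufficiently high moment. The resulting bounds are summable. On $\{|\hat c|>1/16\}$, whose probability decays faster than any power of $n$, bound $X_t$ by the sample size. This proves (3.8).

(c) Let $R$ be fixed, $1/n\le r\le2R\ell$ and $a\ge0$. Then

$$P\bigl\{|\hat c|\le R\ell,\ \text{and }S(c)\ge S(\hat c)-a\text{ for some $c$ with }r\le|c-\hat c|\le2r\bigr\}\le C_R\frac{a+1}{\sqrt{nr}}.\tag{3.9}$$

We may assume $a+1\le\sqrt{nr}$. Use blocks of length $r/2$. The points $c$ and $\hat c$ lie in two blocks $J<J'$ separated by at least one full block, and there are at most $C_R\ell/r$ possible pairs. Let $O$ and $O'$ be the oscillations of $S$ on the closures of $J$ and $J'$. As in (b), their second moments are at most $C_Rnr$.

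Given the observations in $J\cup J'$, three independent events must occur:

- to the left of $J$, the path rises by at most $O+a$;
- to the right of $J'$, it rises by at most $O'+a$;
- its increment across the gap lies in a given interval of length $2a$.

That increment is a difference of independent Poisson variables with means at least $\kappa nr$, so its atoms are at most $C/\sqrt{nr}$. By (3.7), each pair of blocks contributes at most $C_R\,\ell^2nr\,(a+1)/\sqrt{nr}$. Summing over pairs gives (3.9).

*Step 5: Averaging over thresholds.* We show that, for $\delta=|h-h'|\ge1/n$,

$$\bigl\|M(h)-M(h')-E[M(h)-M(h')]\bigr\|_q\le C\sqrt{nQ\delta}.\tag{3.10}$$

Let $D_t=M_t(h)-M_t(h')$. Since $|D_t|\le X_t(h,h')+X_t(h',h)$, we have $\|D_t\|_q\le C\sqrt{n\delta}$ for every $q$. Let $\mathcal A_{j,R}$ be generated by the observations with $w\in I_{j-R}\cup\dots\cup I_{j+R}$, and let $\mathcal A_{j,-1}$ be trivial.

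Take $t\in I_j$ and resample the Poisson process outside this region. The value of $D_t$ is unchanged if the four maximizers involved, two before and two after resampling, all have absolute value at most $(R-H)\ell$. Jensen's inequality, Hölder's inequality and (3.6) therefore give

$$\|D_t-E[D_t|\mathcal A_{j,R}]\|_q\le C\sqrt{n\delta}\,(R+2)^{-3},\qquad-1\le R\le1/\ell .$$

The variable in (3.10) thus equals $\sum_{0\le R\le1/\ell}\sum_j\xi_{j,R}$ plus a remainder of norm at most $C\sqrt{n\delta}\,\ell^3$, where

$$\xi_{j,R}=\int_{I_j}\bigl(E[D_t|\mathcal A_{j,R}]-E[D_t|\mathcal A_{j,R-1}]\bigr)\mu(dt),\qquad\|\xi_{j,R}\|_q\le\frac{C\sqrt{n\delta}\,\mu(I_j)}{(R+1)^3}.$$

The $\xi_{j,R}$ are centered, and they are independent as $j$ runs through a residue class modulo $2R+1$. For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum\xi_j\|_q^2\le C\sum\|\xi_j\|_q^2$. Hence

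$$\Bigl\|\sum_j\xi_{j,R}\Bigr\|_q\le C(R+1)^{-2}\sqrt{nQ\delta}.$$

Summing over $R$ proves (3.10).

*Step 6: The mean.* Let $\gamma=E\pi_t(z)$ and $c_0=E[\pi_t(z)\,h\cdot z]/\gamma$, and put

$$V_t(h)=\tfrac12E[\pi_t(z)(c_0-h\cdot z)^2].$$

This is a quadratic form with $\kappa|h|^2\le V_t(h)\le C|h|^2$. By (3.2) and (3.3), $ES_t(h,c_0)=-nV_t(h)+O(1)$. We show that the mean of $M_t(h)-S_t(h,c_0)$ hardly depends on $h$.

Change time to $\tau=\int_{c_0}^vf$, which does not alter the maximum. Let $\Lambda=n^{1/90}\ell$. By (3.6), restricting the maximum to $|\tau|\le\Lambda$ changes its mean by $O(1)$. On this range, with $f_0=E\,p(t|z)$,

$$f(v)=f_0+O(\Lambda),\qquad\psi(v)=\gamma(v-c_0)+O(\Lambda^2),\qquad v-c_0=\tau/f_0+O(\Lambda^2).$$

In the new time, the points have intensity exactly $n$ and the signs have mean $\gamma\tau/f_0^2+O(\Lambda^2)$. The leading term does not involve $h$.

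Couple the processes for $h$ and for $0$ so that they have the same points and their signs disagree as rarely as possible. The expected number of disagreements is $O(n\Lambda^3)=O(n^{1/30})$, and the two maxima differ by at most twice that number. Therefore

$$EM_t(h)-EM_t(0)=-nV_t(h)+O(n^{1/30}).\tag{3.11}$$

*Step 7: The upper bound.* Let $V=\int V_t\,d\mu$, and define $Z$ by

$$M(h)-M(0)=-nV(h)+Z(h).$$

We claim that, for $\delta\le H\ell$,

$$E\Bigl[\mathbb I_G\sup_{|h|\le\delta}|Z(h)|\Bigr]\le C\bigl(\sqrt{nQ\delta}+n^{1/30}\bigr).\tag{3.12}$$

On the grid $n^{-1}\mathbb Z^{k-1}$ this follows from (3.11) and dyadic chaining of (3.10) with $q>2(k-1)$. The $j$th level of the chain contributes at most $C2^{j(k-1)/q}\sqrt{nQ\delta2^{-j}}$.

Rounding $h$ toward zero to the grid changes $nV(h)$ by $O(1)$. It changes each $S_t(h,c)$ by at most the count of a slab of width $C/n$. By (2.2) and (3.4), it therefore changes $M(h)$ by $O(\log n)$ on $G$. This proves (3.12).

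A maximizer with $2^j\rho<|\hat h|\le\min(2^{j+1}\rho,H\ell)$ has $Z(\hat h)\ge\kappa4^jn\rho^2$. By (3.1) and (3.12), this happens on $G$ with probability at most $C2^{-3j/2}$. Choose $H$ by (3.5) and sum over large $j$. This proves the upper bound.

*Step 8: Nearby thresholds select nearly the same cut.* For the lower bound take $H=1$. Let $e_1$ be the first unit vector of $\mathbb R^{k-1}$, and put

$$\delta_l=\omega^l\rho,\qquad h_l=\delta_le_1,\qquad\sigma_l=\sqrt{nQ\delta_l}\qquad(l=1,\dots,L).$$

The numbers $\omega\in(0,1)$ and $L$ will be chosen last. The constants introduced before then may depend on $\eta$, but not on $\omega$ or $L$. The sample size is large in terms of all of them. Write $T_t(h)=t+\hat c_t(h)$ for the selected cut.

We claim that there are $D\ge1$ and an integer $m$ such that, for each $l$,

$$P\{|T_{t'}(h_l)-T_t(0)|>D\delta_l\}\le\eta\qquad\text{whenever }|t-t'|\le\ell/m.\tag{3.13}$$

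Put $S=S_t(0,\cdot)$, $S'(c)=S_{t'}(0,c+t-t')$, $\hat c=\hat c_t(0)$ and $c'=T_{t'}(h_l)-t$. By the definition of $X_{t'}$,

$$S'(c')\ge M_{t'}(h_l)-X_{t'}(h_l,0)\ge S'(\hat c)-X_{t'}(0,h_l)-X_{t'}(h_l,0).$$

By (3.6) and (3.8), there are $R$ and $A_0$ such that, with probability at least $1-\eta/2$, the event $G$ holds, $|\hat c|,|c'|\le R\ell$, and $S'(c')\ge S'(\hat c)-A_0\sqrt{n\delta_l}$.

Suppose also that $r\le|c'-\hat c|\le2r$. The increments of $S$ and $S'$ between these two points differ only through observations with $w-t$ between $\hat c$ and $c'$, and with $w+\epsilon$ between $t$ and $t'$. By (2.2), there are at most $C(nr\ell/m+\log n)$ of them. So $S(c')\ge S(\hat c)-a$, where

$$a=A_0\sqrt{n\delta_l}+C(nr\ell/m+\log n).$$

Sum (3.9) over $r=2^jD\delta_l\le2R\ell$, $j\ge0$. The total is at most $C_R(A_0D^{-1/2}+m^{-1})+o(1)$, which is below $\eta/2$ when $D$ and $m$ are large. This proves (3.13).

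Call $(t,t')$ *close* if $|T_{t'}(h_l)-T_t(0)|\le D\delta_l$. Split each $I_j$ into $m$ equal parts. By the Cauchy–Schwarz inequality, the pairs lying in a common part have $\mu\otimes\mu$-measure at least $Q/m$. Markov's inequality and (3.13) then give

$$P\bigl\{(\mu\otimes\mu)(\text{close pairs})\ge Q/(2m)\bigr\}\ge1-2\eta.\tag{3.14}$$

*Step 9: The lower bound.* Consider the event

$$\mathcal E=\{M(h_l)-M(0)\ge\sigma_l\ \text{for some }l\le L\}.$$

We construct $L$ perturbed laws of the sample. Under each of them $\mathcal E$ is likely, and their average is close to the true law.

Let $\mathcal W$ be generated by the pairs $(w_i,\epsilon_i)$. The variables $M(0)$ and $T_t(0)$ are $\mathcal W$-measurable, and the $z_i$ are independent given $\mathcal W$. By (i), there are $\zeta_-,\zeta_+\in[-1,1]$ with $\zeta_+-\zeta_-\ge\kappa$ such that both

$$B_-=\{e_1\cdot z\le\zeta_-\}\qquad\text{and}\qquad B_+=\{e_1\cdot z\ge\zeta_+\}$$

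have probability at least $\kappa$. Call observation $i$ *eligible* if $w_i\in[-1,2]$ and $\epsilon_i\in[\frac12,1]$. For an eligible observation, (ii) shows that $B_-$ and $B_+$ have probability at least $\kappa$ given $\mathcal W$. For a constant $A$, define

$$a_{il}=\mathbb I\{i\text{ is eligible}\}\ \mu\{t:|w_i-T_t(0)|\le(D+1)\delta_l\},\qquad\theta_{il}=\min(1,Aa_{il}/\sigma_l).$$

The $l$th perturbation acts independently on the observations with $z_i\in B_-$. With probability $\theta_{il}$, it replaces $z_i$ by a draw from its conditional law given $\mathcal W$ and $z_i\in B_+$. Let $P_l$ be the law of the perturbed sample.

*The event $\mathcal E$ is likely under $P_l$.* Since $n\delta_l^2\le\sigma_l$, (3.12) provides $A_1$ such that the original sample satisfies

$$P\{M(h_l)-M(0)\ge-A_1\sigma_l\}\ge1-\eta.\tag{3.15}$$

The perturbation leaves $M(0)$ unchanged. To bound its effect on $M(h_l)$ from below, work on $G$ and keep the original cuts $T_{t'}(h_l)$.

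The indices $w_i+h_l\cdot z_i$ can only increase. An observation that crosses the cut for $t'$ has $|w_i-t'|\le C\lambda$ and $\epsilon_i\ge\frac12$. It therefore has $s_i(t')=1$ and raises the score by one. Call an eligible observation *pivotal* for $t'$ if

$$z_i\in B_-,\qquad T_{t'}(h_l)-\delta_l\zeta_+<w_i\le T_{t'}(h_l)-\delta_l\zeta_- .$$

A pivotal observation crosses the cut if it is replaced. By (2.2), each $t'$ has at least $\kappa n\delta_l$ pivotal observations. Thus $M(h_l)$ increases by at least

$$\Gamma=\sum_ia_i'\,\mathbb I\{z_i\text{ is replaced}\},\qquad a_i'=\mu\{t':i\text{ is pivotal for }t'\}.$$

Since $\mu(I_j)\le\sqrt Q$, (3.4) shows that all $a_{il}$ and $a_i'$ are at most $C\sqrt Q\log n=o(\sigma_l)$. In particular $\theta_{il}=Aa_{il}/\sigma_l$.

If $(t,t')$ is close and $i$ is pivotal for $t'$, then $|w_i-T_t(0)|\le(D+1)\delta_l$. So, on the event in (3.14), the mean of $\Gamma$ given the original sample is

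$$\frac A{\sigma_l}\sum_ia_{il}a_i'\ge\frac A{\sigma_l}\,\kappa n\delta_l\,\frac Q{2m}=\frac{\kappa A\sigma_l}{2m}.$$

Its conditional variance is at most this mean times $\max_ia_i'=o(\sigma_l)$. Choose $A$ with $\kappa A/(4m)\ge A_1+1$. Chebyshev's inequality, (3.14) and (3.15) yield

$$P_l(\mathcal E)\ge1-4\eta\qquad(l=1,\dots,L).\tag{3.16}$$

*The average of the $P_l$ is close to the true law.* Given $\mathcal W$, the likelihood ratio of $P_l$ is the product $\mathcal L_l=\prod_i(1+\theta_{il}\chi_i)$ over eligible $i$, where

$$\chi_i=\frac{P(z_i\in B_-|\mathcal W)}{P(z_i\in B_+|\mathcal W)}\,\mathbb I\{z_i\in B_+\}-\mathbb I\{z_i\in B_-\}.$$

The $\chi_i$ are bounded, conditionally centered and conditionally independent. Hence

$$E[\mathcal L_l\mathcal L_{l'}|\mathcal W]\le\exp\Bigl(C\sum_i\theta_{il}\theta_{il'}\Bigr).$$

On $G$, counting the eligible observations in an interval gives

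$$\sum_ia_{il}a_{il'}\le CDn\min(\delta_l,\delta_{l'})\,U,\qquad U=(\mu\otimes\mu)\{|T_t(0)-T_{t'}(0)|\le2(D+1)\ell\}.$$

By (3.6),

$$EU\le C_D\sum_{j,j'}\frac{\mu(I_j)\mu(I_{j'})}{(1+|j-j'|)^2}\le C_D'Q.$$

Consequently there is $A_2$ such that the $\mathcal W$-measurable event

$$E[\mathcal L_l\mathcal L_{l'}|\mathcal W]\le\exp\bigl(A_2\,\omega^{|l-l'|/2}\bigr)\quad\text{for all }l,l'$$

has probability at least $1-2\eta$. On this event,

$$E\Bigl[\Bigl(\frac1L\sum_l\mathcal L_l-1\Bigr)^2\Bigm|\mathcal W\Bigr]\le\frac{e^{A_2}}L+e^{A_2\sqrt\omega}-1 .$$

Now choose $L$ large and $\omega$ small, so that the right side is at most $\eta^2$. The average of the $P_l$ is then within $3\eta$ of the true law in total variation. By (3.16), $P(\mathcal E)\ge1-7\eta$.

On $\mathcal E$, the maximum of $M$ exceeds $M(0)$ by at least $\sigma_L=\omega^{L/2}n\rho^2$. By (3.1) and (3.12), for a sufficiently small constant $\varepsilon>0$,

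$$P\Bigl\{\sup_{|h|\le\varepsilon\rho}M(h)-M(0)<\sigma_L\Bigr\}\ge1-\eta .$$

So, with probability at least $1-8\eta$, no maximizer has $|\hat h|\le\varepsilon\rho$. Since $\eta$ is arbitrary, the theorem follows. ■

**Theorem 3.2** (a) There is $\kappa>0$, depending only on $K,k$, such that for every $F_0\in\mathcal F_0$ and every estimator $\check\beta_n$, even one that uses $F_0$,

$$\sup_{(\beta_0,P)\in\mathcal P}P\{|\check\beta_n-\beta_0|\ge\kappa g_n^2\}\ge\tfrac14 .$$

(b) There is an estimator $\check\beta_n$, not depending on $F_0$, with the following property. For every $\eta>0$ there are $C_\eta$ and $n_\eta$ such that

$$P\{|\check\beta_n-\beta_0|\le C_\eta g_n^2\}\ge1-\eta$$

for all $n\ge n_\eta$, $F_0\in\mathcal F_0$ and $(\beta_0,P)\in\mathcal P$.

(Proof) (a) Write $g=g_n$ and $\tau=\varepsilon g^2$, where $\varepsilon$ is a small constant. We compare Example 2.3 with a model that has coefficient $\tau e_1$ and the same law of $x$.

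Let $\vartheta$ be a smooth function equal to one on $[-\frac12,\frac12]$ and to zero outside $(-1,1)$. Put

$$a(x_1)=\min\bigl\{1,\ (2-\operatorname{dist}(x_1,\Sigma)/g)_+\bigr\},\qquad\chi(t,x_1)=a(x_1)+(1-a(x_1))\,\vartheta\Bigl(\frac{t-x_1}g\Bigr).$$

In the second model, give the latent variable $w+\epsilon$ the conditional distribution function

$$t\mapsto\Phi\bigl(t-x_1-\tau(e_1\cdot z)\,\chi(t,x_1)\bigr),\tag{3.17}$$

where $\Phi$ is the standard normal distribution function.

The functions $\tau\chi$ and $\tau\partial_t\chi$ have supremum norm and Lipschitz constant $O(\varepsilon)$. For small $\varepsilon$, therefore, (3.17) is a distribution function and (ii) holds. Its median is $x_1+\tau e_1\cdot z$, because $\chi=1$ there. So the second model belongs to $\mathcal P$.

The law of $y$ depends on (3.17) only at the points $t_u$, which lie in $\Sigma$. For $t\in\Sigma$ we have $\chi(t,x_1)=a(x_1)$: either $|t-x_1|\le g$ and $a(x_1)=1$, or the factor $\vartheta$ vanishes. The observations thus have the same law as if the latent variable were normal with mean $x_1+\tau(e_1\cdot z)a(x_1)$ and variance one.

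The $2g$-neighborhood of $\Sigma$ has length at most $5gN(g)$. The Kullback–Leibler divergence between the two samples is therefore at most

$$\tfrac12n\tau^2E\,a(x_1)^2\le C\varepsilon^2ng^5N(g)\le32C\varepsilon^2 .$$

For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $\frac12$. Under one of the two models, any estimator then errs by at least $\tau/2$ with probability at least $\frac14$.

(b) Split the sample into two halves. From the first half compute an LAD estimator $\tilde b=(1,\tilde\beta)$. For each $u\in(0,1)$, choose by a fixed rule a cut $\tilde T(u)$ that maximizes

$$\sum_i(2\,\mathbb I\{y_i\ge u\}-1)\,\mathbb I\{\tilde b\cdot x_i>T\}$$

over $T$. Let $\tilde N(g)$ be the size of a largest $3g$-separated set of these cuts. Take the smallest dyadic $g\ge n^{-1/4}$ with $ng^5\tilde N(g)\ge1$. Let $\tilde T(u_1),\dots,\tilde T(u_{\tilde N})$ be a largest $3g$-separated set.

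Let $\mathbb P$ denote averaging over the second half. Put $s_j=2\,\mathbb I\{y\ge u_j\}-1$ and $v_j=(\tilde b\cdot x-\tilde T(u_j))/g$, and define

$$\hat m_j=\frac1g\,\mathbb P\bigl[s_j\,\bar z\,\mathbb I\{|v_j|\le1\}\bigr],\qquad\hat A_j=\frac3{g^2}\,\mathbb P\bigl[s_j\,v_j\,\bar z\bar z'\,\mathbb I\{|v_j|\le1\}\bigr].$$

The estimator is

$$\check\beta_n=\tilde\beta+\Bigl[\frac1{\tilde N}\sum_j\hat A_j^{-1}\hat m_j\Bigr]_{-1},\tag{3.18}$$

where $[\cdot]_{-1}$ deletes the first coordinate. If some $\hat A_j$ is singular, take $\check\beta_n=\tilde\beta$.

By (3.4), with probability tending to one,

$$|\tilde\beta-\beta_0|+\sup_u|\tilde T(u)-t_u|\le Cn^{-1/3}\log n=o(n^{-1/4}).$$

Condition on a first half with this property. The points $t_u$ form a dense subset of $\Sigma$, so $\tilde N(\cdot)\asymp N(\cdot)$ at all scales in $[n^{-1/4},1]$. Halving a scale $\delta$ divides $\delta^5N(\delta)$ by a factor between 16 and 32. With (2.1), this gives $g\asymp g_n$.

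Write $t_j=t_{u_j}$ and $\Delta_j=(\tilde T(u_j)-t_j,\ \beta_0-\tilde\beta)$. Then

$$|\Delta_j|\le g,\qquad s_j=s(t_j),\qquad w-t_j=gv_j+\bar z\cdot\Delta_j .$$

The matrix $A_j=2E[\pi_{t_j}(z)\bar z\bar z']$ has eigenvalues at least $4/K^2$. Integrating (3.2) over $v_j\in[-1,1]$ gives

$$E\hat m_j=A_j\Delta_j+O(g^2),\qquad E\hat A_j=A_j+O(g).$$

Let $r_j=\hat m_j-\hat A_j\Delta_j$, so that $Er_j=O(g^2)$. Each summand of $r_j$ is bounded by $C/g$ and vanishes outside the window $\{|v_j|\le1\}$, which has probability $O(g)$. The same holds for $\hat A_j$ with the bound $C/g^2$. Hence

$$E|r_j|^2\le C\Bigl(g^4+\frac1{ng}\Bigr),\qquad E\|\hat A_j-A_j\|^2\le\frac C{g^2}\Bigl(g^4+\frac1{ng}\Bigr).\tag{3.19}$$

Since $ng^3\ge n^{1/4}$, Bernstein's inequality shows that $\max_j\|\hat A_j-A_j\|\to0$ in probability. With probability tending to one, therefore,

$$|\check\beta_n-\beta_0|\le\Bigl|\frac1{\tilde N}\sum_jA_j^{-1}r_j\Bigr|+\frac C{\tilde N}\sum_j\|\hat A_j-A_j\|\,|r_j| .$$

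The windows are disjoint. The first average therefore has mean $O(g^2)$ and variance $O(1/(ng\tilde N))=O(g^4)$. By (3.19), the second term has mean $O(g^3+1/(ng^2))$, which is $O(g^2)$ because $ng^4\ge1$. Markov's inequality completes the proof. ■

## 4 Applications

Throughout this section, $F_0\in\mathcal F_0$ and the conditions of Definition 2.2 hold.

### 4.1 General Consequences

**Corollary 4.1** Let $F_0$ be fixed.

(a) The LAD estimator has exact rate $n^{-1/3}$ if $F_0$ has a jump. Its error is $o_p(n^{-1/3})$ if $F_0$ is continuous.

(b) An estimator that is $\sqrt n$-consistent uniformly over $\mathcal P$ exists if and only if $\Sigma$ has positive Lebesgue measure.

(c) The LAD estimator is never rate optimal: $\rho_n\ge\kappa n^{1/45}g_n^2$.

(Proof) (a) A jump of size $a$ gives $Q(\delta)\ge a^2$. If $F_0$ is continuous, then $Q(\delta)\le\max_j\mu_j\to0$.

(b) By (2.1), $ng_n^4\asymp1/(g_nN(g_n))$. The quantity $gN(g)$ is comparable to the length of the $g$-neighborhood of $\Sigma$. That length decreases to the Lebesgue measure of $\Sigma$ as $g\to0$.

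(c) With $\ell=n^{-1/3}$, we have $1/Q(\ell)\le N(\ell)\le CN(g_n)g_n/\ell$. By (2.1), $\rho_n^3\ge\kappa\ell g_n^4\ge\kappa'n^{1/15}g_n^6$. ■

### 4.2 Rates for Particular Responses

**Example 4.2** Let $\mu$ be uniform on $J$ equally spaced points of $[0,1]$, so that $y$ is an ordered response with $J+1$ categories. Then $N(\delta)\asymp1/Q(\delta)\asymp\min(J,1/\delta)$. For any sequence $J=J_n$,

$$\rho_n\asymp\max\{(nJ)^{-1/3},\,n^{-4/9}\},\qquad g_n^2\asymp\max\{(nJ)^{-2/5},\,n^{-1/2}\}.$$

The case $J=1$ gives the rates of Kim and Pollard (1990) and Horowitz (1993). Grouping a continuous response in this way preserves the parametric rate exactly when $J\gtrsim n^{1/4}$.

**Example 4.3** Direct evaluation of $N$ and $Q$ gives the following rates.

| Link on $[0,1]$ | LAD rate | Minimax rate |
|---|---|---|
| $(1+t)/2$, with a jump at $0$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $t^a$, $0<a<1/2$ | $n^{-(3+2a)/9}$ | $n^{-1/2}$ |
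| $t^{1/2}$ | $n^{-4/9}(\log n)^{1/3}$ | $n^{-1/2}$ |
| $dF_0$ has a bounded density | $n^{-4/9}$ | $n^{-1/2}$ |
| Cantor function, $d=\log2/\log3$ | $n^{-(3+d)/9}$ | $n^{-2/(5-d)}$ |

The first row describes a censored response with a minimum positive value. One jump holds LAD to the binary-choice rate, although (3.18) is $\sqrt n$-consistent. The second row shows that power links alone produce every exponent strictly between $1/3$ and $4/9$.

**Example 4.4** Consider the additive model $y=\Psi(b_0\cdot x)+u$ with $\operatorname{median}(u|x)=0$. Let $\Psi$ be a $C^2$ bijection of $\mathbb R$ with $\Psi'>0$, $\Psi(0)=0$ and $\Psi(1)=1$.

Truncating $y$ to $[0,1]$ changes the LAD criterion over $\mathcal F$ only by a constant. The truncated response satisfies (1.1), with $\epsilon=\Psi^{-1}(y)-b_0\cdot x$ and with $F_0$ the truncation of $\Psi$. Whenever this $\epsilon$ satisfies Definition 2.2, the coefficients of the LAD estimator of Tanaka (2018) have exact rate $n^{-4/9}$.

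## 5 Conclusions

Under Definition 2.2, two entropy numbers of the link determine the rates for the coefficients of a median linear index model. The entropy of order two at resolution $n^{-1/3}$ gives the exact rate of LAD. The entropy of order zero gives the minimax rate, which is attained without knowing the link. We have not derived limit distributions, and links that keep increasing up to the boundary of the support of the index are not covered.

## References

Balabdaoui, F., C. Durot, and H. Jankowski (2019): "Least Squares Estimation in the Monotone Single Index Model," *Bernoulli*, 25, 3276–3310.

Balabdaoui, F. and P. Groeneboom (2020): "Profile Least Squares Estimators in the Monotone Single Index Model," arXiv:2001.05454.

Boucheron, S., O. Bousquet, and G. Lugosi (2005): "Theory of Classification: A Survey of Some Recent Advances," *ESAIM: Probability and Statistics*, 9, 323–375.

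Chatterjee, S. (2019): "A General Method for Lower Bounds on Fluctuations of Random Variables," *Annals of Probability*, 47, 2140–2171.

Chaudhuri, P., K. Doksum, and A. Samarov (1997): "On Average Derivative Quantile Regression," *Annals of Statistics*, 25, 715–744.

Chen, S. (2010): "An Integrated Maximum Score Estimator for a Generalized Censored Quantile Regression Model," *Journal of Econometrics*, 155, 90–98.

Han, A. K. (1987): "Non-Parametric Analysis of a Generalized Regression Model: The Maximum Rank Correlation Estimator," *Journal of Econometrics*, 35, 303–316.

Horowitz, J. L. (1992): "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, 60, 505–531.

Horowitz, J. L. (1993): "Optimal Rates of Convergence of Parameter Estimators in the Binary Response Model with Weak Distributional Assumptions," *Econometric Theory*, 9, 1–18.

Ingster, Y. I. and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

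Khan, S. (2001): "Two-Stage Rank Estimation of Quantile Index Models," *Journal of Econometrics*, 100, 319–355.

Kim, J. and D. Pollard (1990): "Cube Root Asymptotics," *Annals of Statistics*, 18, 191–219.

Lee, M.-J. (1992): "Median Regression for Ordered Discrete Response," *Journal of Econometrics*, 51, 59–77.

Manski, C. F. (1985): "Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator," *Journal of Econometrics*, 27, 313–334.

Robertson, T., F. T. Wright, and R. L. Dykstra (1988): *Order Restricted Statistical Inference*, Wiley, New York.

Tanaka, H. (2018): "Entropy Numbers of Semiparametric Linear Index Models," WINPEC Working Paper No. E1801, Waseda University.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes: With Applications to Statistics*, Springer, New York.
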